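# Double-estimation-friendly confidence intervals for generalised linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the coefficient of a variable $X$ in a high-dimensional generalised linear model for $Y$ with further covariates $Z$. A confidence interval is double-estimation-friendly (DEF) if it keeps its coverage when either the contribution of $Z$ is sparse and linear, or a sparse model for $\mathbb E(X\mid Z)$ holds. Shah and Bühlmann asked whether such intervals exist, and how much power the DEF requirement allows. Existing constructions rest on doubly robust estimating equations and cover the identity and log links.

We show that such equations are not needed. As soon as the response can take three values, every link admits a DEF interval whose length is of order $n^{-1/2}$ whenever the model for $Y$ is correct. For a binary response, such intervals exist only for links of identity or log type. The logit, probit and complementary log-log links nevertheless admit DEF bounds away from zero at the same rate. For binary $X$ we also find the asymptotic power envelope of DEF tests. It is given by the distance from the score to a convex cone, and depends on the direction of the alternative.

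*Keywords:* Double robustness, generalised linear models, high-dimensional inference, overdispersion, power envelope.

## 1 Introduction

Shah and Bühlmann (2023) call a procedure *double-estimation-friendly* (DEF) if it is valid when either of two regression models is correct. The $Y$-model describes a response $Y$ given a variable of interest $X$ and covariates $Z$, and the $X$-model describes $X$ given $Z$. For high-dimensional linear regression they obtain DEF tests and confidence intervals. For generalised linear models (GLMs) they propose a test of a zero coefficient. They leave open whether DEF confidence intervals exist for GLMs, and what power can be achieved subject to the DEF property. These two questions are the subject of this paper.

**Logistic regression with two trials.** Let $Y=Y^{(1)}+Y^{(2)}$ count the successes in two conditionally independent trials with success probability $q=\operatorname{expit}(\eta)$, where
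$$\eta=\theta X+f(Z).$$
Let $\hat\eta$ be a preliminary fit and put $\hat q=\operatorname{expit}(\hat\eta)$. The working response
$$\hat\eta+\frac{Y/2-\hat q}{\hat q(1-\hat q)}$$
has conditional mean $\theta X+f(Z)+O\{(q-\hat q)^2\}$. But for the remainder, this is a partially linear model, to which a linear DEF method could be applied.

When $f$ is modelled wrongly the remainder is not small. Nor can it be removed: we shall see that no estimator of $\theta$ is uniformly consistent under the $X$-model. Its size, however, can be estimated, since $(Y^{(1)}-\hat q)(Y^{(2)}-\hat q)$ has conditional mean exactly $(q-\hat q)^2$. Widening the linear interval by a multiple of the average of these products restores coverage. When the $Y$-model is right, the widening is only of order $n^{-1/2}$.

We show that this device works for every GLM with a non-binary response, and we determine what remains possible for a binary one. The resulting lengths of DEF intervals are as follows.

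| Response and link | Under the $Y$-model | Worst case under the $X$-model |
|---|---|---|
| Any response; identity or log type link | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Gamma (shape $\ge1$), inverse Gaussian or negative binomial; canonical link | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Continuous or unbounded count; any link | $O(n^{-1/2})$ | tends to $0$ |
| Binomial with at least two trials; logit link | $O(n^{-1/2})$ | cannot tend to $0$ |
| Binary; link not of identity or log type | cannot tend to $0$ | cannot tend to $0$ |

The cost in power can be computed exactly. In a balanced trial with odds ratio $4$ and two Bernoulli trials per subject, the best DEF test retains all of the Fisher information against larger odds ratios and $80\%$ of it against smaller ones. With one trial per subject the second figure is zero (Example 2).

### 1.1 Relation to double robustness

With a model for $\mathbb E(X\mid Z)$, doubly robust estimating equations for $\theta$ are available for the identity and log links, and the construction fails for the logit link (Robins and Rotnitzky, 2001; Tchetgen Tchetgen, Robins and Rotnitzky, 2010). Ying (2024) studies the existence of such equations in general. For the logit link one can instead model $X$ given $Z$ and $Y=0$ (Tchetgen Tchetgen et al., 2010; Tan, 2019; Ghosh and Tan, 2022). That is a different assumption, which randomisation of $X$, for instance, does not guarantee.

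In high dimensions, the closest work is that of Dukes and Vansteelandt (2019), who give intervals for the identity and log links, and of Dukes, Avagyan and Vansteelandt (2018), who test $\theta=0$ in GLMs. Both require the fit of the wrong model to have a sparse limit. Liu, Wang and Wang (2023) remove this requirement for average treatment effects and the partially linear model. We make no such assumption either. Our main departure is to replace doubly robust equations by inequalities, which allows arbitrary links.

### 1.2 Other related work

Inequalities that survive the misspecification of a nuisance function are used for partially identified parameters by Dorn, Guo and Kallus (2021) and Ji, Lei and Spector (2023). Pakel and Weidner (2023) bracket average effects in panel models between expectations of functions of the outcome, and Lemma 5 is in the same spirit. Widening an interval by a bound on the bias is standard; see Armstrong and Kolesár (2018). Here the bound is estimated, using the link between neglected heterogeneity and overdispersion (Cox, 1983; Chesher, 1984). Matching several derivatives in a nuisance parameter appears in Waterman and Lindsay (1996).

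The inequality behind Section 3.3 is a version of the attenuation caused by omitted covariates (Gail, Wieand and Piantadosi, 1984; Neuhaus and Jewell, 1993). Our negative results hide a random effect inside $Z$, an idea found in Robins and Ritov (1997) and Shah and Peters (2020). One-sided efficiency bounds given by projections on cones are studied by Rieder (2000). Lemma 3 combines the Dantzig selector (Candès and Tao, 2007) with defensive forecasting (Vovk, Takemura and Shafer, 2005).

### 1.3 Organisation of the paper

Section 2 gives the setting and the main theorem. Section 3 constructs the intervals and establishes their limits. Section 4 treats optimal power, and Section 5 is a discussion. The proofs are in the appendix.

## 2 Setting and main result

Let $Q_\eta(dy)\propto e^{\vartheta(\eta)y}\nu(dy)$ be a non-degenerate exponential family, with $\eta$ in an open interval $J$. The function $\vartheta$ encodes the link. It is infinitely differentiable, has $\vartheta'>0$, and takes values in the interior of the natural parameter space. Any dispersion parameter is known. Write $\mathbb E_\eta$ for expectation under $Q_\eta$ and $\mu(\eta)=\mathbb E_\eta Y$. The response is *binary* if $\nu$ has exactly two support points.

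Fix a compact interval $K\subset J$ of length $L>0$, and put $K_t=K\cap(K-t)$. We observe $n$ independent copies of $(X,Y,Z)\in[0,1]\times\mathbb R\times[-1,1]^p$, where $Z_1=1$. Write $m(Z)=\mathbb E(X\mid Z)$. For a constant $c_0>0$, we always assume the following.

- **(A1)** $Y\mid X,Z\sim Q_\eta$ with $\eta=\theta X+f(Z)$, where $f$ is measurable and $f(Z)\in K_\theta$.
- **(A2)** Both $\mathbb E\operatorname{Var}(X\mid Z)$ and the smallest eigenvalue of $\mathbb EZZ^T$ are at least $c_0$.

Thus $\eta\in K$ and $|\theta|\le L$. Fix also a compact interval $K_X$ and a mean function $\mu_X\in C^2(\mathbb R)$ with $\mu_X'>0$. The two models are as follows.

- **(Y)** $f(Z)=Z^T\beta$ with $\|\beta\|_0\le s$.
- **(X)** $m(Z)=\mu_X(Z^T\gamma)$ with $\|\gamma\|_0\le s$ and $Z^T\gamma\in K_X$.

Let $\mathcal Y_n$ and $\mathcal X_n$ be the corresponding sets of laws. Apart from (A1) and (A2), the law of $X$ given $Z$ is unrestricted in $\mathcal Y_n$, and $f$ is unrestricted in $\mathcal X_n$. We take $s\ge1$ and $p\ge n$; smaller $p$ are covered by appending noise covariates. We impose the usual sparsity condition
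$$s\log(p)/\sqrt n\to0.$$

Let $\mathcal B_n$ consist of the laws in $\mathcal X_n$ with $X\in\{0,1\}$ and $Z$ non-atomic. We suppose that $\mathcal B_n$ is non-empty. This holds, for example, if $\mu_X$ is logistic, $0\in K_X$ and $c_0\le1/4$.

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A possibly randomised confidence set $C_n$ is **DEF** if
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal X_n\cup\mathcal Y_n}\mathbb P_P\{\theta(P)\in C_n\}\ge1-\alpha .$$
Every $O_{\mathbb P}$ statement below is uniform over the class named.

**Theorem 1.** *A DEF confidence interval of length $O_{\mathbb P}(n^{-1/2})$ over $\mathcal Y_n$ exists if and only if the response is non-binary or $\log\mu'$ is affine on $K$. In the remaining case there is $c>0$ such that every DEF confidence set satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal X_n\cap\mathcal Y_n}\mathbb P_P(\operatorname{diam}C_n\ge c)\ge1-2\alpha .$$

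The function $\log\mu'$ is affine exactly when $\mu(\eta)$ equals $c_1+c_2\eta$ or $c_1+c_2e^{c_3\eta}$. These are the links of identity or log type. Theorem 1 follows from Theorems 6–8.

## 3 Confidence intervals

### 3.1 Preliminary regressions

Set aside three blocks of $N$ observations, where $N\le n/4$ and $\sqrt n\,s\log(p)/N\to0$. In this section $N=\lfloor n/4\rfloor$ will do, so $s$ need not be known. With $\lambda=\sqrt{\log(p)/N}$, we have
$$s\lambda^2=o(n^{-1/2}),\qquad n^{-1/2}=o(\lambda),\qquad s\lambda\to0.\tag{1}$$

From now on $\mathbb E$ is the expectation over a new observation with the blocks held fixed, and $\bar{\mathbb E}$ is the average over the other $n'=n-3N$ observations. "With high probability" means with probability $1-O(p^{-2})$. Constants, including those implicit in $\lesssim$, do not depend on $n$ or on the law.

The first block is used for Lasso fits. Continue $\mu$ linearly outside $K$, and let $\mathcal M$ be an antiderivative of this continuation. For a sufficiently large constant $C_0$, minimise over $(t,b)$ the block average of
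$$\mathcal M(tX+Z^Tb)-Y(tX+Z^Tb)+C_0\lambda\|(t,b)\|_1 .$$
Call the minimiser $(\hat\theta,\hat\beta)$, after projecting its first coordinate on $[-L,L]$. Obtain $\hat\gamma$ in the same way by regressing $X$ on $Z$, using $\mu_X$ and $K_X$.

Choose compact intervals $K'\subset J$ and $K_X'$ containing $K$ and $K_X$ in their interiors. Let $\hat f(z)$ be the projection of $z^T\hat\beta$ on $K'\cap(K'-\hat\theta)$, and $\hat f_X(z)$ that of $z^T\hat\gamma$ on $K_X'$. Put
$$\hat\eta=\hat\theta X+\hat f(Z),\qquad \hat m=\mu_X(\hat f_X),\qquad \delta=\theta-\hat\theta,\qquad \Delta=\beta-\hat\beta .$$

**Lemma 2.** *Under (Y), with high probability,*
$$\delta^2+\mathbb E(Z^T\Delta)^2\lesssim s\lambda^2,\qquad |\delta|+\|\Delta\|_1\lesssim s\lambda,\qquad \hat f(Z)=Z^T\hat\beta .$$
*Under (X), with high probability,*
$$\mathbb E\{Z^T(\gamma-\hat\gamma)\}^2\lesssim s\lambda^2,\qquad \|\gamma-\hat\gamma\|_1\lesssim s\lambda,\qquad \hat f_X(Z)=Z^T\hat\gamma .$$

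The square-root Lasso gives residuals that are nearly orthogonal to the design within the sample, whatever the truth. We need this property on new data. The next lemma supplies it.

**Lemma 3.** *Let $(V,\Psi)\in\mathbb R\times[-M,M]^d$, where $M$ is a constant, $d\le4p$ and $\mathbb E(e^{|V|/M}\mid\Psi)\le2$. From $N$ independent copies one can compute a fitted value $\hat V\in[-M,M]$, which is a function of $\Psi$ and of an independent label uniform on $\{1,\dots,N\}$. With high probability it has the following properties.*

*(i) $\|\mathbb E(V-\hat V)\Psi\|_\infty+|\mathbb E(V-\hat V)\hat V|\lesssim\lambda$.*

*(ii) If some $w$ has $\|w\|_1\le1$ and $\|\mathbb E(V-w^T\Psi)\Psi\|_\infty\le\lambda$, then $\hat V=\hat w^T\Psi$ with $\|\hat w\|_1\le\|w\|_1$.*

Give each observation two such labels, and regard them as part of $Z$ when conditioning. Apply Lemma 3 on the second block, using the first label, to
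$$V=X-\hat m,\qquad \Psi=\big(Z,\ \mu_X'(\hat f_X)Z,\ \omega Z,\ \hat m\big).$$
Here $\omega=\omega(Z)$ is a bounded weight determined by the first block; it is zero until Section 4. Put
$$\tilde m=\hat m+\hat V,\qquad R=X-\tilde m,\qquad \Psi^+=(\Psi,\tilde m).$$
With high probability, and without either model,
$$\|\mathbb ER\Psi^+\|_\infty\lesssim\lambda,\qquad \mathbb ER^2\ge c_0,\qquad |R|\lesssim1.\tag{2}$$

The error of the preliminary fit is
$$v:=\eta-\hat\eta=\delta R+v_0,\qquad v_0:=f-\hat f+\delta\tilde m,$$
where $v_0$ is a bounded function of $Z$. Under (Y), Lemma 2 gives
$$v_0=w^T\Psi^+\ \text{ with }\ \|w\|_1\lesssim s\lambda,\qquad \mathbb Ev^2+\mathbb Ev_0^2\lesssim s\lambda^2.\tag{3}$$

Now let $W$ be a function of $(X,Y,Z)$ determined by the first two blocks, with $\mathbb E(e^{|W|/M}\mid X,Z)\le2$ for a constant $M$. Apply Lemma 3 to $(W,\Psi^+)$ on the third block, using the second label, and set
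$$U_W=R(W-\hat W).$$

**Lemma 4.** *The following hold with high probability.*

*(a) Under (X), we have $|m-\tilde m|\lesssim s\lambda$, $\mathbb E(m-\tilde m)^2\lesssim s\lambda^2$ and*
$$\mathbb EU_W=\mathbb E(X-m)W+O(s\lambda^2).$$

*(b) If $\|w\|_1\lesssim s\lambda$ and $\|\mathbb E(W-w^T\Psi^+)\Psi^+\|_\infty\le\lambda$, then $|\hat W|\lesssim s\lambda$ and*
$$\mathbb EU_W=\mathbb ER(W-w^T\Psi^+)+O(s\lambda^2).$$

Finally, fix $\sigma_0>0$. Let $G$ be a function of one observation, determined by the blocks, and let $\hat\sigma_G$ be its standard deviation over the $n'$ remaining observations. Call $G$ *significant at level $\alpha$* if
$$\sqrt{n'}\,\bar{\mathbb E}G>z_\alpha\max(\hat\sigma_G,\sigma_0).$$
Uniformly over $G$ with $\mathbb EG^4\le C$,
$$\mathbb EG\le Cs\lambda^2\quad\Longrightarrow\quad\mathbb P(G\text{ is significant at level }\alpha)\le\alpha+o(1).\tag{4}$$
To see this, pass to a subsequence along which $\operatorname{Var}G$ converges. Use Chebyshev's inequality if the limit is zero and Lyapunov's central limit theorem otherwise.

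### 3.2 Non-binary responses

The next lemma provides the general versions of the two statistics in the introduction.

**Lemma 5.** *Let $r\ge2$ be even, and suppose $\nu$ has at least $r+1$ support points. There are bounded functions $A(\cdot\,;e)$ and $D(\cdot\,;e)$, continuous in $e\in K'$ for the supremum norm, such that for all $\eta,e\in K'$,*
$$|\mathbb E_\eta A(Y;e)-(\eta-e)|\le\mathbb E_\eta D(Y;e)\asymp|\eta-e|^r .$$

Thus $A$ estimates the error of a guess $e$, and $D$ estimates a bound on the bias of $A$. Take $W=A(Y;\hat\eta)$ and $D=D(Y;\hat\eta)$, and put
$$G_t=U_W-(t-\hat\theta)R^2.$$
Let $C_n$ be the convex hull of those $t\in[-L,L]$ for which neither $G_t-D$ nor $-G_t-D$ is significant at level $\alpha/2$.

**Theorem 6.** *Suppose the response is non-binary, and let $r$ be as in Lemma 5.*

*(a) The interval $C_n$ is DEF. Over $\mathcal X_n\cup\mathcal Y_n$ its length is*
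$$O_{\mathbb P}\big(n^{-1/2}+\mathbb E|\eta-\hat\eta|^r\big).$$
*Over $\mathcal Y_n$ its length is $O_{\mathbb P}(n^{-1/2})$.*

*(b) Suppose the support of $\nu$ contains an infinite arithmetic progression or has a finite accumulation point. Then $C_n$ can be shortened so that (a) still holds and its length is bounded by a deterministic sequence tending to zero.*

The length under (Y) does not rely on the $X$-model. Under (X), the length remains of order $n^{-1/2}$ as long as the preliminary fit has $L^r$ error $O(n^{-1/(2r)})$. If $\nu$ has infinite support, $r$ may be as large as we like.

### 3.3 Log-concave links

For a binary response no statistic $D$ is available, but the sign of the bias may still be known. For $\varphi\in C^2(\mathbb R)$ with $\varphi'>0$, define
$$F(e,v)=\frac{\varphi(e+v)-\varphi(e)}{\varphi'(e)}=\int_0^v\frac{\varphi'(e+x)}{\varphi'(e)}\,dx.\tag{5}$$
With $\varphi=\mu$, this is the mean of the working residual at a guess $e$ with error $v$.

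Suppose $\log\varphi'$ is concave. The integrand is then non-increasing in $e$ for $x>0$ and non-decreasing for $x<0$. Hence $F(e,v)$ is non-increasing in $e$ for every $v$, of either sign. If $\log\varphi'$ is affine, $F$ does not depend on $e$. So at the true $\theta$, the conditional covariance between $X$ and the working residual has a known sign, however badly $f$ is fitted.

**Theorem 7.** *Let $B$ be a function of the response with $\sup_{\eta\in K}\mathbb E_\eta e^{|B(Y)|/M}\le2$ for some $M$. Suppose $\mathbb E_\eta B(Y)=\varphi(\eta)$ on $K$, where $\varphi\in C^2(\mathbb R)$ and $\varphi'>0$.*

*(a) If $\log\varphi'$ is concave, there is a statistic $\hat\ell\ge0$ such that, with $\theta_+=\max(\theta,0)$,*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal X_n\cup\mathcal Y_n}\mathbb P_P(\hat\ell>\theta_+)\le\alpha,$$
*and $(\theta_+-\hat\ell)_+=O_{\mathbb P}(n^{-1/2})$ over $\mathcal Y_n$. There is a corresponding bound for $(-\theta)_+$.*

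*(b) If $\log\varphi'$ is affine, there is a DEF interval of length $O_{\mathbb P}(n^{-1/2})$ over the whole of $\mathcal X_n\cup\mathcal Y_n$.*

Part (a) applies with $B(Y)=Y$ to the logit, probit and complementary log-log links. A conclusion such as "the odds ratio is at least $2$" can therefore be given the DEF guarantee. Part (b) covers the identity and log links, and also some models with other links.

**Example 1.** Take the canonical link $\vartheta(\eta)=\eta$. Suppose $\nu$ has a density $\nu(y)$ with respect to Lebesgue or counting measure, with $\nu(y)>0$ whenever $\nu(y-1)>0$. Then $B(y)=\nu(y-1)/\nu(y)$ has mean $e^\eta$; for the discrete case see Hudson (1978).

For the gamma family with shape $k\ge1$, this gives $B(y)=(1-1/y)^{k-1}\mathbb 1_{\{y>1\}}$. For the negative binomial family of size $k$, it gives $B(0)=0$ and $B(y)=y/(y+k-1)$ for $y\ge1$. For the inverse Gaussian family, $B$ is continuous, vanishes on $(0,1]$ and tends to $1$ at infinity. All three are bounded, so Theorem 7(b) applies.

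### 3.4 Impossibility results

**Theorem 8.** *Let $C_n$ be any confidence set with uniform asymptotic coverage $1-\alpha$ over $\mathcal B_n$.*

*(a) Suppose the response is binary and $(\log\mu')''<0$ on an open interval $K_0\subset K$. Fix $\theta\ne0$ and a compact set $K_*$ such that $K_*$ and $\theta+K_*$ lie in $K_0$. There is $c>0$, not depending on $C_n$, such that whenever $1<t/\theta\le1+c$,*
$$\liminf_{n\to\infty}\ \inf_P\ \mathbb P_P(t\in C_n)\ge1-\alpha .$$
*The infimum is over $P\in\mathcal B_n$ with coefficient $\theta$ and $f(Z)\in K_*$. If instead $(\log\mu')''>0$ on $K_0$, the same holds for $1-c\le t/\theta<1$.*

*(b) For the binomial family with the logit link and any number of trials, there is $c>0$, not depending on $C_n$, such that*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal B_n}\mathbb P_P(\operatorname{diam}C_n\ge c)\ge1-2\alpha .$$

In this theorem and its applications, $K_0$ denotes the open interval just introduced. Both parts hold even if the law of $(X,Z)$ is known. Part (a) shows that the bounds of Theorem 7(a) have no shrinking counterpart on the other side, even where both models are correct. Part (b) shows that the second term in the length in Theorem 6(a) cannot simply be dropped.

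## 4 Optimal power

In this section $X\in\{0,1\}$, and we test $\theta=t$ for a fixed $t$ with $|t|<L$. We assume the following.

- **(P1)** For all $\eta,\eta'\in K$, the point $2\vartheta(\eta)-\vartheta(\eta')$ is interior to the natural parameter space.
- **(P2)** The response is non-binary, or $(\log\mu')''<0$ on $K$.

Condition (P1) makes likelihood ratios square integrable. It is automatic for binomial, Poisson and Gaussian responses.

For $u\in K_t$ and $\pi\in(0,1)$, let $P_{u,\pi}$ be the law with $X\sim\operatorname{Bern}(\pi)$ and $Y\mid X\sim Q_{tX+u}$, and let $\mathbb E_{u,\pi}$ be its expectation. Fix $a$ in the interior of $K_t$ and work in $L^2(P_{a,\pi})$. The score for $\theta$ and the likelihood ratios for the nuisance are
$$S=X\,\vartheta'(tX+a)\{Y-\mu(tX+a)\},\qquad \ell_u=\frac{dP_{u,\pi}}{dP_{a,\pi}}.$$
Let $\mathcal K$ be the closed convex cone generated by $\{\ell_u-1:u\in K_t\}$, and define
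$$\mathcal I^\pm(a,\pi)=\inf_{g\in\mathcal K}\|\pm S-g\|^2.\tag{6}$$
The classical efficient information is the squared distance from $S$ to the line spanned by the nuisance score. That line is contained in $\mathcal K$. The cone also contains the perturbations that change $f$ by a large amount on a small, unrecognisable part of the covariate space.

A test is DEF if it has uniform asymptotic level $\alpha$ over the laws in $\mathcal X_n\cup\mathcal Y_n$ with binary $X$ and $\theta=t$. Fix a sign $\pm$ and a compact set $\Lambda\subset\operatorname{int}(K_t)\times(0,1)$. A *local alternative* is a sequence $P_n\in\mathcal B_n\cap\mathcal Y_n$ with $\theta=t\pm h/\sqrt n$ for some $h>0$, and with $(f(Z),m(Z))\in\Lambda$. Put
$$\mathcal I_n=\mathbb E\,\mathcal I^\pm(f(Z),m(Z)).$$

**Theorem 9.** *Assume (P1) and (P2).*

*(a) Along any local alternative, every DEF test has power at most*
$$\Phi(h\sqrt{\mathcal I_n}-z_\alpha)+o(1).$$

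*(b) For each $\epsilon>0$ there is a single DEF test whose power along every local alternative is at least*
$$\Phi\{h(\sqrt{\mathcal I_n}-\epsilon)-z_\alpha\}-o(1).$$

At $t=0$ every element of $\mathcal K$ is a function of $Y$ alone. The residual in (6) is then $\pm(X-\pi)\vartheta'(a)\{Y-\mu(a)\}$, and we recover the familiar semiparametric bound. For a canonical link it equals $\mathbb E\{\operatorname{Var}(X\mid Z)\operatorname{Var}(Y\mid Z)\}$, evaluated under the null. Away from zero the two directions can differ.

**Example 2.** Let $Y$ be binomial with $k$ trials and the logit link. Take $t>0$, $\pi=1/2$ and $a=-t/2$, with $\pm t/2$ interior to $K$. We show in Section A.9 that $\mathcal I^+$ is the classical efficient information, while
$$\frac{\mathcal I^-}{\mathcal I^+}=\frac{k-1}{k-2+\cosh(t/2)}.$$
At $t=\log4$ this ratio is $0$ for $k=1$, $4/5$ for $k=2$ and $8/9$ for $k=3$.

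## 5 Discussion

DEF inference is available in many more models than doubly robust estimation. An estimator must remove the bias caused by a wrong model. An interval need only bound it, and three possible response values suffice to estimate such a bound. For binary logistic regression only the sign of the bias is known, and inference is correspondingly one-sided.

Our results assume bounded covariates and a bounded linear predictor. Theorems 6 and 9 use the response family, including its dispersion, whereas Theorem 7 with $B(Y)=Y$ uses only the conditional mean and exponential tails. By Lemma 10 below, when $Z$ is non-atomic, coverage under (X) extends to predictors $\theta X+f(Z,\varepsilon)$ with $\varepsilon$ unobserved and independent of $(X,Z)$.

We have not determined the best rate in Theorem 6(b) or treated an unknown dispersion. The procedures were designed for their proofs, and their finite-sample performance remains to be studied.

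## Appendix A: Proofs

Once a statement has been shown to hold with high probability, we work on that event and take $n$ large.

### A.1 Proof of Lemma 2

This is the standard Lasso argument (Bühlmann and van de Geer, 2011). Write $\tilde Z=(X,Z)$. For $d=(d_0,d')\in\mathbb R^{1+p}$, (A2) gives
$$c_0d_0^2\le\mathbb E(\tilde Z^Td)^2,\qquad c_0\|d'\|_2^2\le2\mathbb E(\tilde Z^Td)^2+2d_0^2 .$$
Hence $\|d\|_2^2\lesssim\mathbb E(\tilde Z^Td)^2$.

Assume (Y), and let $\mathbb E_1$ denote the average over the first block. By Bernstein's inequality, with high probability,
$$\|\mathbb E_1\{Y-\mu(\eta)\}\tilde Z\|_\infty\le C_0\lambda/2$$
and all entries of $(\mathbb E_1-\mathbb E)\tilde Z\tilde Z^T$ are $O(\lambda)$.

Let $d$ be the error of the minimiser, and let $T$ consist of the coordinate of $X$ and the support of $\beta$. As $\mathcal M''$ is bounded below,
$$c\,\mathbb E_1(\tilde Z^Td)^2\le\tfrac12C_0\lambda\,(3\|d_T\|_1-\|d_{T^c}\|_1).$$
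Thus $\|d\|_1\le4\sqrt{s+1}\,\|d\|_2$. Since $s\lambda\to0$, it follows that $\mathbb E_1(\tilde Z^Td)^2\ge\mathbb E(\tilde Z^Td)^2/2$. The display now gives $\mathbb E(\tilde Z^Td)^2\lesssim s\lambda^2$ and $\|d\|_1\lesssim s\lambda$.

Projecting $\hat\theta$ can only reduce $|\delta|$. The projection defining $\hat f$ is inactive because $|\delta|+\|\Delta\|_1\to0$. The argument under (X) is the same. $\square$

### A.2 Proof of Lemma 3

With high probability, the empirical means of $V\Psi$ and $\Psi\Psi^T$ are entrywise within $C_1\lambda$ of their expectations. Minimise $\|w\|_1$ subject to the empirical mean of $(V-w^T\Psi)\Psi$ having supremum norm at most $(2C_1+1)\lambda$. If the minimiser has $\|\hat w\|_1\le1$, put $\hat V=\hat w^T\Psi$. Property (i) then follows by Hölder's inequality. Any $w$ as in (ii) is feasible, so (ii) holds.

Otherwise we use the following construction, which we show satisfies (i) with high probability without conditioning on the case. For $y\in[-M,M]$ put
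$$\chi(\psi,y)=(\psi,y,-\psi,-y)\in\mathbb R^{2d+2}.$$
Start from $\Xi_0=0$. At step $i$, let $q_i$ be the probability vector with $q_{ij}\propto\exp(\lambda\Xi_{i-1,j})$. For each $\psi$, the map $y\mapsto q_i^T\chi(\psi,y)$ is affine on $[-M,M]$. Let $y_i(\psi)$ be its smallest zero if it has one, $M$ if it is positive throughout, and $-M$ if it is negative throughout. Then
$$\{y-y_i(\psi)\}\,q_i^T\chi(\psi,y_i(\psi))\le0\qquad\text{for all }y\in[-M,M].\tag{7}$$
Put $\xi_i=\{V_i-y_i(\Psi_i)\}\chi(\Psi_i,y_i(\Psi_i))$ and $\Xi_i=\Xi_{i-1}+\xi_i$.

Let $\bar\xi_i$ be the mean of $\xi_i$ given the past. Since $|\mathbb E(V\mid\Psi)|\le M$, (7) gives $q_i^T\bar\xi_i\le0$. By the tail condition, the conditional mean of $e^{\lambda\xi_{ij}}$ is at most $1+\lambda\bar\xi_{ij}+C\lambda^2$, and that of $e^{\lambda(\bar\xi_{ij}-\xi_{ij})}$ is at most $1+C\lambda^2$. Consequently each of
$$\sum_j\exp(\lambda\Xi_{Nj})\qquad\text{and}\qquad\sum_j\exp\Big\{\lambda\sum_i(\bar\xi_{ij}-\xi_{ij})\Big\}$$
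has expectation at most $(2d+2)e^{CN\lambda^2}=(2d+2)p^C$. By Markov's inequality, with high probability,
$$\max_j\frac1N\sum_i\bar\xi_{ij}\lesssim\frac{\log p}{N\lambda}=\lambda .$$

Take $\hat V=y_\iota(\Psi)$, where $\iota$ is the label. Then $N^{-1}\sum_i\bar\xi_i=\mathbb E(V-\hat V)\chi(\Psi,\hat V)$, which proves (i). $\square$

### A.3 Proof of Lemma 4

(a) By Lemma 2 and Taylor's theorem, $m-\hat m=w^T\Psi+\varrho(Z)$, where
$$\|w\|_1\lesssim s\lambda,\qquad |\varrho|\lesssim(s\lambda)^2,\qquad \mathbb E|\varrho|\lesssim s\lambda^2=o(\lambda).$$
So Lemma 3(ii) applies to $V=X-\hat m$, and
$$m-\tilde m=(w-\hat w)^T\Psi+\varrho,\qquad\|w-\hat w\|_1\lesssim s\lambda .$$
This gives the uniform bound. It also shows that $|\mathbb E(m-\tilde m)G|\lesssim s\lambda^2$ whenever $|\mathbb E(G\mid Z)|\lesssim1$ and $\|\mathbb EG\Psi\|_\infty\lesssim\lambda$.

Taking $G=R$ bounds $\mathbb E(m-\tilde m)^2$. Taking $G=W-\hat W$ gives
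$$\mathbb EU_W=\mathbb E(X-m)(W-\hat W)+O(s\lambda^2).$$
Finally $\mathbb E(X-m)\hat W=0$, as $\hat W$ is a function of $Z$.

(b) By Lemma 3(ii), $\hat W=\hat w^T\Psi^+$ with $\|\hat w\|_1\lesssim s\lambda$. By (2), $|\mathbb ER(w-\hat w)^T\Psi^+|\lesssim s\lambda^2$. $\square$

### A.4 Proof of Lemma 5

Choose $r$ cut points, none an atom of $\nu$, that divide $\mathbb R$ into $r+1$ intervals of positive $\nu$-measure. Let $c$ be a non-zero function that is constant on each interval. We first show that $\eta\mapsto\mathbb E_\eta c(Y)$ has at most $r$ zeros, counted with multiplicity. This is the classical rule of signs (Karlin and Studden, 1966).

There are $j\le r$ cut points $y_1,\dots,y_j$ for which $c(y)\prod_i(y-y_i)$ does not change sign. Applying $\prod_i(d/d\vartheta-y_i)$ to $\int c(y)e^{\vartheta y}\nu(dy)$ therefore gives a function without zeros. Each factor has the form $e^{\vartheta y_i}(d/d\vartheta)e^{-\vartheta y_i}$, so by Rolle's theorem it lowers the number of zeros by at most one. Normalising and changing variable from $\vartheta$ to $\eta$ preserve multiplicities. This proves the claim.

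Hence the linear map from $c$ to the derivatives of orders $0,\dots,r$ of $\mathbb E_\eta c(Y)$ at $\eta=e$ is invertible. Its inverse is continuous in $e$. We may thus choose step functions $A(\cdot\,;e)$ and $D_0(\cdot\,;e)$ such that, uniformly on $K'\times K'$,
$$\mathbb E_\eta A=\eta-e+O(|\eta-e|^{r+1}),\qquad\mathbb E_\eta D_0=(\eta-e)^r+O(|\eta-e|^{r+1}).$$

The second function has a zero of order $r$ at $e$, so it has no other. The ratio $\mathbb E_\eta D_0/(\eta-e)^r$, defined as $1$ on the diagonal, is therefore continuous and non-vanishing on $K'\times K'$. It lies between two positive constants. Take $D$ to be a sufficiently large multiple of $D_0$. $\square$

### A.5 Proof of Theorem 6

(a) By Lemma 5,
$$\mathbb E(W\mid X,Z)=\delta R+v_0+\varrho,\qquad|\varrho|\le\mathbb E(D\mid X,Z)\lesssim|v|^r .$$
We claim that under either model
$$|\mathbb EG_\theta|\le\mathbb ED+O(s\lambda^2).\tag{8}$$

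Under (X), Lemma 4(a) gives
$$\mathbb EU_W=\delta\,\mathbb E\operatorname{Var}(X\mid Z)+\mathbb E(X-m)\varrho+O(s\lambda^2)$$
and $\mathbb ER^2=\mathbb E\operatorname{Var}(X\mid Z)+O(s\lambda^2)$. Since $|X-m|\le1$, (8) follows.

Under (Y), $v$ is bounded and $r\ge2$, so (3) gives $\mathbb E|\varrho|\lesssim\mathbb E|v|^r\lesssim s\lambda^2$. By (2),
$$\|\mathbb E(W-v_0)\Psi^+\|_\infty\lesssim|\delta|\lambda+s\lambda^2=o(\lambda).$$
Lemma 4(b) yields $\mathbb EU_W=\delta\,\mathbb ER^2+O(s\lambda^2)$, and (8) follows again.

Coverage is now given by (4), applied to $G_\theta-D$ and $-G_\theta-D$.

For the length, note that all variables involved are bounded. Every retained $t$ therefore has $|\bar{\mathbb E}G_t|\le\bar{\mathbb E}D+O(n^{-1/2})$. By (8), $|\bar{\mathbb E}G_\theta|\le\mathbb ED+O_{\mathbb P}(n^{-1/2})$. Subtracting, we obtain, simultaneously for all retained $t$,
$$|t-\theta|\,\bar{\mathbb E}R^2\le2\,\mathbb ED+O_{\mathbb P}(n^{-1/2}).$$
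Now use $\mathbb ER^2\ge c_0$ and $\mathbb ED\lesssim\mathbb E|v|^r$. Under (Y) the last quantity is $o(n^{-1/2})$.

(b) The functions $\eta\mapsto\mathbb E_\eta B(Y)$ with $B$ bounded are dense in $C(K)$. Indeed, suppose a finite signed measure $\tau$ on $K$ annihilates them. Then the entire function
$$y\mapsto\int_K\frac{e^{\vartheta(\eta)y}}{\int e^{\vartheta(\eta)y'}\nu(dy')}\,\tau(d\eta)$$
vanishes on the support of $\nu$. Under either hypothesis it vanishes on a progression $y_0+jd$, $j\ge0$. Polynomials in $e^{d\vartheta(\eta)}$ are dense in $C(K)$, so $\tau=0$.

Given $\epsilon>0$, choose a bounded $B$ with $|\mathbb E_\eta B(Y)-\eta|\le\epsilon$ on $K$, and put
$$\check\theta=\hat\theta+\bar{\mathbb E}R\{B(Y)-\hat\eta\}\big/\bar{\mathbb E}R^2 .$$
The numerator has mean $\delta\,\mathbb ER^2+\mathbb ERv_0+O(\epsilon)$. Here $\mathbb ERv_0=\mathbb E(m-\tilde m)v_0\to0$ under either model, by Lemma 4(a) or (3). So for a constant $C$ not depending on $\epsilon$, we have $\mathbb P(|\check\theta-\theta|>C\epsilon)\to0$ uniformly over $\mathcal X_n\cup\mathcal Y_n$.

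This remains true for some sequence $\epsilon_n\to0$. Intersect $C_n$ with $[\check\theta-C\epsilon_n,\check\theta+C\epsilon_n]$. $\square$

### A.6 Proof of Theorem 7

Let $t$ range over the multiples of $L/\lceil\sqrt n\rceil$ in $[-L,L]$. Put
$$\hat\eta_t=\hat\eta+(t-\hat\theta)R,\qquad W_t=\frac{B(Y)-\varphi(\hat\eta_t)}{\varphi'(\hat\eta_t)},\qquad U_t=U_{W_t},\qquad T_t=\bar{\mathbb E}RW_t .$$
Then $\hat\eta_t$ is bounded and equals $tX$ plus a function of $Z$. Moreover
$$\mathbb E(W_t\mid X,Z)=F\{\hat\eta_t,\ v_0+(\theta-t)R\}.\tag{9}$$

*Declare $\theta>t$* if $T_t>n^{-1/4}$, or if $|T_t|\le n^{-1/4}$ and $U_t$ is significant at level $\alpha$. We prove two claims.

1. Let $t\ge\theta$ be a deterministic grid point, and suppose that $t\ge0$ or $\log\varphi'$ is affine. Under either model, the declaration at $t$ has probability at most $\alpha+o(1)$.
2. For large $H$, the declaration is made at all grid points $t\le\theta-H/\sqrt n$ with probability at least $1-C/H-o(1)$. This holds under (Y), and also under (X) if $\log\varphi'$ is affine.

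By a union bound, Lemma 4 holds for all $W_t$ simultaneously with probability tending to one. By Bernstein's inequality we may also assume that $\max_t|T_t-\mathbb ERW_t|=o(n^{-1/4})$. On bounded sets, $\partial F/\partial v$ lies between positive constants and $F(e,v)=v+O(v^2)$.

*Under (X).* Put $\kappa_t=\mathbb E(X-m)W_t$. Lemma 4(a) gives
$$\mathbb EU_t=\kappa_t+O(s\lambda^2),\qquad T_t=\kappa_t+o(n^{-1/4}).$$
In the situation of claim 1, (9) is non-increasing in $X$ for fixed $Z$, by the remarks after (5). Hence $\kappa_t\le0$. If $\log\varphi'$ is affine and $t<\theta$, the derivative of (9) in $X$ is at least $c(\theta-t)$. Hence $\kappa_t\ge cc_0(\theta-t)$.

*Under (Y).* By (3) and (9),
$$T_t=\mathbb E\big[R\,F\{\hat\eta_t,(\theta-t)R\}\big]+o(n^{-1/4}).$$
The expectation is $\theta-t$ times a number bounded below by a positive constant. So for some $C_2$, the statistic $T_t$ alone gives the correct decision whenever $|t-\theta|>C_2n^{-1/4}$.

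For the other $t$, (9) equals $v_0+(\theta-t)R+O\{v_0^2+(\theta-t)^2\}$. By (1)–(3),
$$\|\mathbb E(W_t-v_0)\Psi^+\|_\infty\lesssim n^{-1/4}\lambda+n^{-1/2}=o(\lambda).$$
Lemma 4(b) then gives
$$\mathbb EU_t=(\theta-t)\{\mathbb ER^2+o(1)\}+O(s\lambda^2).$$

*The claims.* In each case covered by the claims, $T_t$ does not cross $\pm n^{-1/4}$ in the wrong direction. It remains to consider the $t$ not settled by $T_t$ alone. For claim 1 these have $\mathbb EU_t\le Cs\lambda^2$, so (4) applies.

For claim 2 they have $\mathbb EU_t\ge c(\theta-t)$. The $U_t$ have bounded fourth moments, so their sample standard deviations are all bounded by a constant with probability $1-O(n^{-1/2})$. On that event, Chebyshev's inequality bounds the probability of non-significance at $t$ by $C/\{n(\theta-t)^2\}$. Summing over the grid gives $C/H$.

*The bounds.* For (a), let $\hat\ell$ be the largest grid point $t\ge0$ such that the declaration is made at every grid point of $[0,t]$. Set $\hat\ell=0$ if there is none. If $\hat\ell>\theta_+$, the declaration is made at the smallest grid point $t\ge\theta_+$. So claim 1 gives validity, and claim 2 gives the rate.

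To declare $\theta<t$, use $-W_t$ in place of $W_t$. The argument is the same, since (9) is non-decreasing in $X$ when $t\le\min(\theta,0)$, and for all $t\le\theta$ in the affine case. This gives the bound for $(-\theta)_+$.

For (b), form the lower endpoint in the same way starting from $-L$, and the upper endpoint starting from $L$, each at level $\alpha/2$. $\square$

### A.7 Proofs of Theorems 8 and 1

**Lemma 10.** *Take a law in $\mathcal X_n$ with $Z$ non-atomic, and let $\tilde f(z,\varepsilon)$ be measurable with values in $K_t$. Let $\bar P$ have the same law of $(X,Z)$, and*
$$Y\mid X,Z\sim\int_0^1Q_{tX+\tilde f(Z,\varepsilon)}\,d\varepsilon .$$
*Then every event $E$ satisfies $\mathbb P_{\bar P}(E)\le\sup_P\mathbb P_P(E)$, where the supremum is over $P\in\mathcal X_n$ with this law of $(X,Z)$ and coefficient $t$.*

*Proof.* Partition the covariate space into $j$ cells of equal probability. Draw independent uniform $\varepsilon_1,\dots,\varepsilon_j$, and put $f(z)=\tilde f(z,\varepsilon_i)$ on cell $i$. Every realisation gives a law in the stated class. Averaged over the $\varepsilon_i$, the law of the sample agrees with $\bar P^n$ on the event that the $n$ covariate vectors lie in distinct cells. This event has probability at least $1-n^2/j$. Let $j\to\infty$. $\square$

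*Proof of Theorem 8(a).* Code $Y$ as $0$ or $1$. The function $q\mapsto\mu\{\theta+\mu^{-1}(q)\}$ has derivative $\mu'(\theta+u)/\mu'(u)$ at $q=\mu(u)$. Suppose $\theta(\log\mu')''<0$ on $K_0$. Then this function is strictly concave where $u$ and $\theta+u$ lie in $K_0$.

For $a\in K_*$ put $u_\pm(a)=\mu^{-1}\{\mu(a)\pm\zeta\}$, with $\zeta>0$ small and fixed. By strict concavity and compactness, for all $t>\theta$ sufficiently close to $\theta$ and all $a\in K_*$,
$$\tfrac12\{\mu(t+u_+)+\mu(t+u_-)\}<\mu(\theta+a)<\mu(t+a),$$
and $a,u_\pm\in K_t$.

There is therefore a continuous weight $w(a)\in(0,1)$ with the following property. The variable $U$ that equals each of $u_\pm$ with probability $w(a)/2$, and equals $a$ otherwise, satisfies
$$\mathbb E\mu(U)=\mu(a),\qquad\mathbb E\mu(t+U)=\mu(\theta+a).$$
As $X$ and $Y$ are binary, each $P$ in the statement is itself a mixture $\bar P$ with coefficient $t$. Apply Lemma 10 to the event $\{t\notin C_n\}$.

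If $\theta(\log\mu')''>0$, the function is strictly convex and the same argument works for $t<\theta$. These two cases cover all those in the statement. $\square$

*Proof of Theorem 8(b).* Let $k$ be the number of trials. Fix $\theta$ with $0<|\theta|<L$, and consider the curve
$$\Upsilon_t(u)=\big(\operatorname{expit}(u)^j,\ \operatorname{expit}(t+u)^j\big)_{j=1}^k\in\mathbb R^{2k}.$$
As rational functions of $e^u$, the coordinates of $\Upsilon_\theta$ have poles of orders $1,\dots,k$ at the distinct points $-1$ and $-e^{-\theta}$. Together with the constant function they are thus linearly independent on any interval. So there are $u_0,\dots,u_{2k}\in\operatorname{int}K_\theta$ for which the points $\Upsilon_\theta(u_i)$ are the vertices of a non-degenerate simplex.

For some $t\ne\theta$ close to $\theta$, all $u_i$ lie in $K_t$, and the barycentre of this simplex is a convex combination of the $\Upsilon_t(u_i)$. A binomial mixture is determined by the first $k$ moments of the success probability. Hence, with $(X,Z)$ taken from a law in $\mathcal B_n$, one and the same $\bar P$ arises in Lemma 10 with coefficient $\theta$ and with coefficient $t$.

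Two applications of the lemma give $\mathbb P_{\bar P}(\theta,t\in C_n)\ge1-2\alpha-o(1)$. A third transfers this bound to the supremum over $\mathcal B_n$. $\square$

*Proof of Theorem 1.* Existence follows from Theorem 6 with $r=2$, or from Theorem 7(b) with $B(Y)=Y$. In the remaining case $(\log\mu')''$ has a constant non-zero sign on some open interval $K_0\subset K$. Choose $a$ and $\theta\neq0$ with $a,a+\theta\in K_0$. Take $f\equiv a$, and take $(X,Z)$ from a law in $\mathcal B_n$. The resulting law lies in $\mathcal X_n\cap\mathcal Y_n$. By Theorem 8(a), $C_n$ contains both $\theta$ and a fixed $t\ne\theta$ with probability at least $1-2\alpha-o(1)$. $\square$

### A.8 Proof of Theorem 9

We treat the sign $+$. For the other sign, replace $S$ by $-S$.

Call $\psi\in L^2(P_{a,\pi})$ *admissible* if
$$\mathbb E_{a,\pi}(\psi\mid X)=0,\qquad\mathbb E_{u,\pi}\psi\le0\quad\text{for all }u\in K_t .$$
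Put $\Gamma(\psi)=2\langle S,\psi\rangle-\|\psi\|^2$. If $\psi$ is admissible and $g\in\mathcal K$, then $\langle\psi,g\rangle\le0$. Since $\|S-g\|^2\ge2\langle S-g,\psi\rangle-\|\psi\|^2$, we obtain
$$\Gamma(\psi)\le\mathcal I^+(a,\pi)\le\|S-g\|^2.\tag{10}$$
Let $\psi^*$ be the residual from projecting $S$ on $\mathcal K$. Both $S$ and the elements of $\mathcal K$ have mean zero given $X$. By the characterisation of projections on cones, $\psi^*$ is admissible and $\Gamma(\psi^*)=\mathcal I^+$.

**Lemma 11.** *The function $\mathcal I^+$ is continuous. Let $\Lambda'\subset\operatorname{int}(K_t)\times(0,1)$ be compact and let $\epsilon>0$. For $(a,\pi)\in\Lambda'$ one can choose, measurably, uniformly bounded admissible functions $\psi_{a,\pi}$ and elements*
$$g_{a,\pi}=\sum_jc_j(\ell_{u_j}-1),\qquad c_j\ge0,$$
*such that the outer terms of (10) differ by at most $\epsilon$. The finite array $(c_j,u_j)_j$ takes only finitely many values as $(a,\pi)$ varies.*

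*Proof.* Fix $(a_0,\pi_0)$. It suffices to find, on a neighbourhood of this point, bounded admissible functions $\psi_{a,\pi}$ that are continuous in $(a,\pi)$ for the supremum norm and have $\Gamma>\mathcal I^+-\epsilon/2$ at $(a_0,\pi_0)$. Indeed, choose an array with $\|S-g\|^2<\mathcal I^+ +\epsilon/2$ at that point. The outer terms of (10) are then continuous and differ by less than $\epsilon$ nearby. This gives continuity of $\mathcal I^+$, and a finite cover of $\Lambda'$ gives the rest.

*Binary response.* An admissible function has mean zero given $X$. It is also orthogonal to the nuisance score, because $u\mapsto\mathbb E_{u,\pi}\psi$ is maximal at the interior point $a$. So it is a multiple of
$$\psi_0=(X-\pi)\frac{Y-\mu(tX+a)}{\mu'(tX+a)}.$$
We have $\langle S,\psi_0\rangle=\pi(1-\pi)$. With $\varphi=\mu$ in (5),
$$\mathbb E_{u,\pi}\psi_0=\pi(1-\pi)\{F(t+a,u-a)-F(a,u-a)\}.$$
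By (P2), this has the sign of $-t$ for $u\ne a$. Thus $c\psi_0$ is admissible exactly when $ct\ge0$. The maximiser $\psi^*$ of $\Gamma$ over this set is bounded and continuous in $(a,\pi)$, as required.

*Non-binary response.* Take $A$ and $D$ from Lemma 5 with $r=2$, rescaling $D$ so that $\mathbb E_\eta D(Y;e)\ge(\eta-e)^2$. Let $\psi^*$ be the residual at $(a_0,\pi_0)$, and put $H_*(u)=\mathbb E_{u,\pi_0}\psi^*$. Then $H_*\le0$ and $H_*(a_0)=H_*'(a_0)=0$.

Let $\psi^{[T]}$ be $\psi^*$ truncated at $\pm T$, and define
$$\tilde\psi=\psi^{[T]}-\mathbb E_{a,\pi}(\psi^{[T]}\mid X)-cA(Y;tX+a),\qquad c=\frac{d}{du}\mathbb E_{u,\pi}\psi^{[T]}\Big|_{u=a}.$$
Then $\mathbb E_{a,\pi}(\tilde\psi\mid X)=0$, and $H(u)=\mathbb E_{u,\pi}\tilde\psi$ has $H(a)=H'(a)=0$.

By (P1), $\ell_u$ and its first two derivatives in $u$ are bounded in $L^2(P_{a_0,\pi_0})$, uniformly over $K_t$. So for $x=0,1$, the function $u\mapsto\mathbb E_{tx+u}\psi^{[T]}(x,Y)$ converges in $C^2(K_t)$ to its counterpart for $\psi^*$. As $T\to\infty$ and $(a,\pi)\to(a_0,\pi_0)$, it follows that $c\to0$ and $H''\to H_*''$ uniformly. Therefore, uniformly in $u\in K_t$,
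$$\frac{H(u)}{(u-a)^2}=\int_0^1(1-x)H''\{a+x(u-a)\}\,dx\ \longrightarrow\ \frac{H_*(u)}{(u-a_0)^2}\le0,$$
where the ratios are extended by continuity.

Given $\zeta>0$, we thus have $H(u)\le\zeta(u-a)^2$ for all large $T$ and all $(a,\pi)$ near $(a_0,\pi_0)$. Then
$$\psi_{a,\pi}=\tilde\psi-\zeta D(Y;tX+a)$$
is admissible, bounded and continuous in $(a,\pi)$. At $(a_0,\pi_0)$ it is as close to $\psi^*$ in $L^2$ as we wish, for $\zeta$ small and $T$ large. $\square$

*Proof of (a).* Apply Lemma 11 on $\Lambda$, and evaluate $S$ and $g$ at $(f(Z),m(Z))$. Let $P_n^0$ be $P_n$ with $\theta$ replaced by $t$. Let $\bar P_n$ have density $1+hg/\sqrt n$ with respect to $P_n^0$.

For large $n$, the law $\bar P_n$ is a mixture as in Lemma 10: the value $f(Z)$ is replaced by $u_j$ with probability $hc_j/\sqrt n$. So any DEF test rejects with probability at most $\alpha+o(1)$ under $\bar P_n$.

By (P1) and compactness, $S$ and $g$ have uniformly bounded moments of some order above two. The root densities of $P_n$ and $\bar P_n$ with respect to $P_n^0$ are therefore $1+hS/(2\sqrt n)$ and $1+hg/(2\sqrt n)$, up to $o(n^{-1/2})$ in $L^2$.

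Pass to a subsequence along which the covariance matrix of $(S,g)$ converges. Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Chapters 6–7) show that $\log(dP_n^n/d\bar P_n^n)$ is asymptotically $\mathcal N(-\sigma^2/2,\sigma^2)$ under $\bar P_n^n$ and $\mathcal N(\sigma^2/2,\sigma^2)$ under $P_n^n$. Here $\sigma^2=h^2\lim\mathbb E_{P_n^0}(S-g)^2$.

By the Neyman–Pearson lemma the power is at most $\Phi(\sigma-z_\alpha)+o(1)$. Since $\mathbb E_{P_n^0}(S-g)^2\le\mathcal I_n+\epsilon$ and $\epsilon$ is arbitrary, (a) follows.

*Proof of (b).* Take $N=\lceil n(s\log(p)/\sqrt n)^{1/2}\rceil$, so that (1) holds and $n'/n\to1$. In Section 3.1 replace $\hat\theta$ by $t$. Lemma 2 remains valid whenever $\theta=t+O(n^{-1/2})$.

Apply Lemma 11 on a set $\Lambda'$ containing $\Lambda$ in its interior. Put
$$W=\frac{\psi_{\hat f(Z),\hat m(Z)}(X,Y)}{X-\hat m(Z)}$$
if $(\hat f(Z),\hat m(Z))\in\Lambda'$, and $W=0$ otherwise.

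For fixed $z$, let $F_x(u)=\mathbb E_{tx+u}W(x,Y,z)$. Where $(\hat f,\hat m)\in\Lambda'$, admissibility gives $F_0(\hat f)=F_1(\hat f)=0$ and
$$F_1(u)-F_0(u)=\frac{\mathbb E_{u,\hat m}\psi_{\hat f,\hat m}}{\hat m(1-\hat m)}\le0\qquad\text{for all }u\in K_t.\tag{11}$$
As $\hat f$ is then interior to $K_t$, we have $F_0'(\hat f)=F_1'(\hat f)$. Take this common value as the weight $\omega(z)$ in Section 3.1, with $\omega=0$ elsewhere. It is bounded and depends only on the first block. By Taylor's theorem,
$$\mathbb E(W\mid X,Z)=\omega v+O(v^2).\tag{12}$$

Attach an independent random sign $\xi$ to each observation. Reject if $G=U_W+\sqrt\epsilon\,\xi$ is significant at level $\alpha$, with $\sigma_0=\sqrt\epsilon/2$.

Suppose $\theta=t$. Under (X), (11) gives
$$\mathbb E(X-m)W=\mathbb E\big[m(1-m)\{F_1(f)-F_0(f)\}\big]\le0,$$
so $\mathbb EG\le Cs\lambda^2$ by Lemma 4(a). Under (Y), $\omega v=\omega Z^T\Delta$ is a combination of the entries of $\Psi^+$ with coefficients of $\ell_1$-norm $O(s\lambda)$. So (12) and Lemma 4(b) give $|\mathbb EG|\lesssim s\lambda^2$. By (4), the test is DEF.

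Along a local alternative both models hold, and $v=hX/\sqrt n+Z^T\Delta$. The differences $\hat f-f$, $\hat m-m$ and $\tilde m-m$ tend to zero uniformly, so $(\hat f,\hat m)\in\Lambda'$. Since $n^{-1/2}=o(\lambda)$, Lemma 4(b) still applies, and $\hat W\to0$ uniformly. Thus $U_W=\psi_{\hat f,\hat m}+o(1)$ uniformly.

Evaluate inner products at $(\hat f(Z),\hat m(Z))$, and put
$$b_n=\mathbb E\langle S,\psi_{\hat f,\hat m}\rangle=\mathbb E\{\hat m(1-\hat m)\omega\},\qquad\sigma_n^2=\epsilon+\mathbb E\|\psi_{\hat f,\hat m}\|^2 .$$
Lemma 4(a) and (12) give $\sqrt n\,\mathbb EG=hb_n+o(1)$. The law of $(X,Y)$ given $Z$ is uniformly within $o(1)$ of $P_{\hat f,\hat m}$ in total variation, so $\operatorname{Var}G=\sigma_n^2+o(1)$. By the Berry–Esseen theorem, the power given the blocks is $\Phi(hb_n/\sigma_n-z_\alpha)+o(1)$.

Lemma 11 and the uniform continuity of $\mathcal I^+$ on $\Lambda'$ give $2b_n-\sigma_n^2\ge\mathcal I_n-3\epsilon$ for large $n$. Since $\sigma_n\ge\sqrt\epsilon$,
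$$\frac{b_n}{\sigma_n}\ge\frac{\sigma_n^2+\mathcal I_n}{2\sigma_n}-\frac{3\epsilon}{2\sigma_n}\ge\sqrt{\mathcal I_n}-\tfrac32\sqrt\epsilon .$$
As $\epsilon$ is arbitrary, this proves (b). $\square$

### A.9 Calculations for Example 2

Let $q_x=\operatorname{expit}(tx-t/2)$. Put $d=q_1-q_0=\tanh(t/4)$, and let $V=q_x(1-q_x)$, which is the same for $x=0,1$. Let $e_j$ be the $j$th elementary symmetric polynomial in the $k$ centred trials $Y^{(i)}-q_X$. These are functions of $(X,Y)$. They are orthogonal given $X$, with $\mathbb E(e_j^2\mid X)=\binom kjV^j$. For $u\ne a$,
$$\ell_u-1=\sum_{j\ge1}y_X^je_j,\qquad\frac1{y_x}=\frac1{e^{u-a}-1}+q_x .$$
In particular $y_0-y_1=d\,y_0y_1>0$.

Put $w=(\tfrac12-X)e_1$. Then $S=e_1/2-w$, and $w$ is orthogonal to the nuisance score $e_1$. We have
$$\langle w,\ell_u-1\rangle=(y_0-y_1)\|w\|^2,\qquad\langle e_2,\ell_u-1\rangle=\tfrac12(y_0^2+y_1^2)\|e_2\|^2 .$$
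So $-w$ is admissible. As $\pm e_1\in\mathcal K$, (10) gives $\mathcal I^+=\|w\|^2$, the classical efficient information.

Letting $u\to a$ in $\{\ell_u-1-\tfrac12(y_0+y_1)e_1\}/(u-a)^2$ shows that $g=dw+e_2$ lies in $\mathcal K$. Let $\psi=w-cg$ be the residual from projecting $w$ on the line through $g$, and note that $c>0$. If $k=1$ then $\psi=0$. If $k\ge2$ then $\psi$ is a positive multiple of $w/\|w\|^2-d\,e_2/\|e_2\|^2$, whose inner product with $\ell_u-1$ is
$$d\,y_0y_1-\tfrac d2(y_0^2+y_1^2)\le0 .$$

In both cases $\psi$ is admissible, and $-S-\psi=cg-e_1/2$ lies in $\mathcal K$ and is orthogonal to $\psi$. Hence $\mathcal I^-=\|\psi\|^2$, and
$$\frac{\mathcal I^-}{\mathcal I^+}=\frac{\|e_2\|^2}{\|e_2\|^2+d^2\|w\|^2}=\frac{k-1}{k-1+d^2/(2V)} .$$
Finally $d^2/(2V)=\cosh(t/2)-1$. $\square$
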